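# Noise-Induced Drift of Nonlinear Fourier Eigenvalues with Applications to the Degrees of Freedom of the Soliton Chi-Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soliton amplitude read by a nonlinear Fourier transform (NFT) receiver is commonly modelled by a noncentral chi-squared law with $2d+2$ degrees of freedom, where $d$ is the number of polarisations. We test this law against the stochastic Manakov equation for an isolated pulse. The fibre length is fixed, and the noise intensity tends to zero while the noise bandwidth and duration grow slowly. We obtain a closed formula for the mean drift of any simple eigenvalue of any Schwartz pulse. For a fundamental soliton, the drift corresponds to $2d+2/3$ degrees of freedom, that is, to $8/3$ and $14/3$ in place of $4$ and $6$. We also compute the leading skewness, which is strictly below the chi-squared value at every finite length. The chi-squared law is shown to underestimate exponentially the probability of falling below thresholds close to the launch amplitude. Finally, for a link with many ideal repeaters that discard radiation, we prove convergence to the chi-squared law with $2d+2/3$ degrees of freedom at every signal-to-noise ratio (SNR).

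## I. Introduction

Eigenvalue communication encodes data in quantities that a noiseless optical fibre conserves. Its simplest form is soliton amplitude modulation. Shevchenko *et al.* [1] obtained capacity lower bounds for this scheme from a noncentral chi-channel with $2n$ degrees of freedom. They used $n=2$ for the nonlinear Schrödinger equation (NSE) and $n=3$ for the Manakov equation (ME). These values come from Fokker–Planck equations for the four or six soliton parameters [2]–[4]. An NFT receiver, however, computes an eigenvalue of the whole received waveform, radiation included. In this paper, we ask how many degrees of freedom such a receiver actually sees.

At high SNR, $n$ first appears in the mean amplitude, which increases by $n$ times the accumulated noise variance. Existing models disagree on this increase. First-order eigenvalue perturbation theory gives none [5]–[7]. Ho's model [8] gives $n=1/2$, while Zhang and Chan [9] adopt $n=2$ from [3]. A linear drift also appears in the work of Falkovich *et al.* [10], who studied non-Gaussian tails through equations for the soliton parameters. The drift is of second order in the noise field, so first-order equations cannot decide between these values.

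Second-order soliton perturbation theory and the generation of radiation were studied formally in [11], [12]. Debussche and Gautier [13] proved tail bounds for the pulse energy and arrival time. The closest work in method is that of Holmer and Zhang [14] on the Korteweg–de Vries equation with multiplicative noise. They apply Itô's formula to the conserved Lax eigenvalue, as we do here, and show that its drift differs from that of a modulation parameter. To our knowledge, neither the drift nor the skewness of an NFT eigenvalue has been derived from the NSE or the ME with additive noise.

The first contribution of this paper is a formula for the weak-noise drift of any simple eigenvalue (Theorem 4). It equals the parameter count $d+1$ plus a residue term, which is $-2/3$ for a fundamental soliton. The second contribution is the complete first non-Gaussian correction to the soliton channel law (Theorem 7), together with a bound on its lower tail (Theorem 8). They show that no value of $n$ makes the chi-channel accurate beyond the Gaussian order on a fibre of fixed length. The third contribution is an idealised repeatered link whose limiting law is the chi-channel at every SNR, with $n=d+1/3$ (Theorem 9).

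## II. Continuous-time Channel Model

### A. The Propagation Equation

Let $q(z,t)\in\mathbb C^d$, where $d=1$ gives the NSE and $d=2$ the ME. We regard $L^2=L^2(\mathbb R;\mathbb C^d)$ as a real Hilbert space, with $\langle f,f'\rangle=\operatorname{Re}\int f^\dagger f'\,dt$ and norm $\|\cdot\|$. In the units of [1], the channel is

$$dq=\imath\left(\tfrac12q_{tt}+|q|^2q\right)dz+\epsilon\,\Phi\,dW,\qquad \epsilon^2=D/2,\qquad 0\le z\le Z, \tag{1}$$

where $W$ is a cylindrical Wiener process on $L^2$. The accumulated noise variance is $\sigma_N^2\triangleq DZ/2=\epsilon^2Z$.

The formal choice $\Phi=I$ gives the white noise of intensity $D$ used in [1]. To make (1) well defined, we restrict the noise to a duration $T\ge1$ and a bandwidth $B\ge1$:

$$\Phi=\chi(t/T)\,\chi(-\imath\partial_t/B). \tag{2}$$

Here $\chi:\mathbb R\to[0,1]$ is smooth, even, compactly supported and equal to one near zero. Then $\|\Phi\|\le1$, and $Q\triangleq\Phi\Phi^*$ has the kernel

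$$Q(t,t')=\chi(t/T)\,\chi(t'/T)\,B\,c\big(B(t-t')\big), \tag{3}$$

where $c$ is a real, even Schwartz function of integral one. We have $\operatorname{Tr}Q\le CBT$. The Hilbert–Schmidt norm of $\Phi:L^2\to H^2$ is at most $C\Lambda$, where $\Lambda\triangleq(TB^5)^{1/2}$. Throughout, $C$ denotes constants independent of $D$, $B$ and $T$.

By the *weak-noise limit* we mean that $Z$ and the input pulse are fixed, while

$$D\to0,\qquad \frac{\min(B,T)}{\log(1/D)}\to\infty,\qquad \epsilon\Lambda^3\to0. \tag{4}$$

An example is $B=T=D^{-1/20}$. The noise becomes white in this limit, and none of our formulas depends on $\chi$.

Since $H^2$ is an algebra, (1) has a unique local $H^2$ solution [15]. We only use events on which this solution stays bounded up to $z=Z$, so global existence plays no role.

### B. The NFT and the Fundamental Soliton

The NFT is defined by the system

$$v_t=\left(\tfrac\kappa2J+V_q\right)v,\qquad J=\begin{pmatrix}1&0\\0&-I_d\end{pmatrix},\qquad V_q=\begin{pmatrix}0&q^{\mathsf T}\\-\bar q&0\end{pmatrix}, \tag{5}$$

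with components indexed by $0,1,\dots,d$. The usual spectral parameter is $\imath\kappa/2$. With our convention, the real part of an eigenvalue is a soliton amplitude.

For $\operatorname{Re}\kappa\ge0$, let $\phi$ solve (5) with $\phi\sim e^{\kappa t/2}e_0$ as $t\to-\infty$. Let the row vector $\psi$ solve $\psi_t=-\psi(\frac\kappa2J+V_q)$ with $\psi\sim e^{-\kappa t/2}e_0^{\mathsf T}$ as $t\to+\infty$. Then $a(\kappa)\triangleq\psi\phi$ is independent of $t$. We use the following standard facts for Schwartz pulses [16], [17].

1. The functions $e^{-\kappa t/2}\phi$ and $e^{\kappa t/2}\psi$ are analytic in $\operatorname{Re}\kappa>0$ and continuous up to the imaginary axis. They tend to $e_0$ and $e_0^{\mathsf T}$ as $|\kappa|\to\infty$.
2. The eigenvalues $\kappa_j$ are the zeros of $a$ in $\operatorname{Re}\kappa>0$. At an eigenvalue, $|\phi|+|\psi|\le Ce^{-|t|\operatorname{Re}\kappa_j/2}$. The constant is uniform along a noiseless trajectory of finite length.
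3. For $\kappa=\imath k$ with $k$ real, $\phi\sim(ae^{\imath kt/2},\,b\,e^{-\imath kt/2})^{\mathsf T}$ as $t\to+\infty$, where $|a|^2+|b|^2=1$.
4. The noiseless flow acts smoothly on the Schwartz class. It conserves $a$ and multiplies $b(k)$ by $e^{\imath k^2z/2}$. Multiplying $q$ by $e^{\imath\theta}$ leaves $a$ unchanged and multiplies $b$ by $e^{-\imath\theta}$.
5. If $a$ has no zeros on the imaginary axis, the following trace formula holds:

$$\|q\|^2=2\sum_j\operatorname{Re}\kappa_j-\frac1{2\pi}\int\log\left(1-|b(k)|^2\right)dk. \tag{6}$$

The drift will be expressed through the function

$$g(t,\kappa)\triangleq\frac{\psi_0(t,\kappa)\,\phi_0(t,\kappa)}{a(\kappa)}-1. \tag{7}$$

The fundamental soliton is $s_A(t)=A\operatorname{sech}(At)$ times a fixed unit vector of $\mathbb C^d$. It propagates as $e^{\imath A^2z/2}s_A$, and we write $s=s_1$. The scaling $q\mapsto A^{-1}q(z/A^2,t/A)$ maps $(A,Z,\sigma_N^2)$ to $(1,A^2Z,\sigma_N^2/A)$ and preserves (4). For $q=s$,

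$$\phi_0=e^{\kappa t/2}\,\frac{\kappa-\tanh t}{\kappa+1},\quad \psi_0=e^{-\kappa t/2}\,\frac{\kappa+\tanh t}{\kappa+1},\quad a=\frac{\kappa-1}{\kappa+1},\quad g=\frac{\operatorname{sech}^2t}{\kappa^2-1}. \tag{8}$$

We also need a result of Satsuma and Yajima [18]. For $\mu>0$, the eigenvalues of $\mu s$ are the positive numbers among $2\mu-1,2\mu-3,\dots$, and

$$|b(k;\mu s)|=|\sin\pi\mu|\operatorname{sech}(\pi k/2). \tag{9}$$

## III. Discrete-time Channel Model

### A. The NFT Receiver

The function $a$ extends to all $q\in L^2$ (see Appendix A). Let $\mathcal A(q)$ be the largest real part of its zeros in $\operatorname{Re}\kappa>0$, with $\mathcal A(q)=0$ if there are none. When $s_A$ is transmitted, the receiver returns $R\triangleq\mathcal A(q(Z))$.

For a general Schwartz input, let $q^0(z)$ be the noiseless solution and $\kappa_j$ a simple eigenvalue. Fix a small closed disc $\mathcal D$ in the right half-plane, centred at $\kappa_j$ and containing no other eigenvalue. The received eigenvalue $\hat\kappa_j$ is the zero of $a(\cdot\,;q(Z))$ in $\mathcal D$ if there is exactly one. Otherwise it is an arbitrary point of $\mathcal D$.

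**Lemma 1.** *The functional $\mathcal A$ is continuous on $L^2$, and $\mathcal A(q)\le\|q\|^2/\log2$. There is $\delta>0$ such that every $q$ within $L^2$-distance $2\delta$ of the trajectory $q^0$ has exactly one eigenvalue $\lambda(q)$ in $\mathcal D$. On this neighbourhood, $\lambda$ is smooth and each of its derivatives is bounded. For a fundamental soliton, $\delta$ can be chosen so that $\mathcal A=\operatorname{Re}\lambda$ there.*

*Proof:* See Appendix A. ∎

### B. A Link with Ideal Repeaters

Models based on soliton parameters assume that the field remains a soliton along the link. This can be enforced physically. Consider $M$ noiseless spans, each ending with a noisy amplifier and a repeater. The repeater measures $\mathcal A$ and launches a clean, centred soliton of that amplitude. The amplitudes then form the Markov chain

$$A_0=A,\qquad A_i=\mathcal A\left(s_{A_{i-1}}+\sigma_NM^{-1/2}\,\Phi w_i\right),\qquad i=1,\dots,M, \tag{10}$$

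where the $w_i$ are independent standard white noises on $L^2$.

### C. The Chi-Channel with Real Degrees of Freedom

For real $n>0$, the chi-channel of [1], written for the amplitudes, is

$$p_n(r|A)=\frac1{\sigma_N^2}\left(\frac rA\right)^{(n-1)/2}\exp\left(-\frac{A+r}{\sigma_N^2}\right)I_{n-1}\!\left(\frac{2\sqrt{Ar}}{\sigma_N^2}\right). \tag{11}$$

Its mean is $A+n\sigma_N^2$, and its characteristic function is

$$(1-\imath\theta\sigma_N^2)^{-n}\exp\frac{\imath\theta A}{1-\imath\theta\sigma_N^2}. \tag{12}$$

For $0<r<A$ and $\sigma_N\to0$, it gives the interval $(0,r)$ the probability $\exp\{-[(\sqrt A-\sqrt r)^2+o(1)]/\sigma_N^2\}$, whatever the value of $n$.

## IV. Main Results

The noiseless flow conserves $\lambda$, so its drift comes only from the Itô term

$$\nu^\Phi(q)\triangleq\frac12\sum_i\lambda''(q)[f_i,f_i],$$

where $\{f_i\}$ is the image under $\Phi$ of an orthonormal basis of $L^2$. The next two lemmas evaluate this term and control the remainder.

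**Lemma 2.** *Let $\kappa_j$ be a simple eigenvalue of a Schwartz pulse $q$, and let $g_j(t)\triangleq\operatorname{Res}_{\kappa=\kappa_j}g(t,\kappa)$. Then $\int g_j\,dt=1$. As $B,T\to\infty$,*

$$\nu^\Phi(q)\to\nu_j(q)\triangleq d+1+2\int\operatorname*{Res}_{\kappa=\kappa_j}\left[g(t,\kappa)^2\right]dt. \tag{13}$$

*Moreover, $\nu^\Phi(q^0(z))$ is bounded uniformly in $B$, $T$ and $z\in[0,Z]$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *Let $q^1$ solve the linearisation of (1) about $q^0$, with forcing $\Phi\,dW$ and $q^1(0)=0$. In the weak-noise limit,*

$$\hat\kappa_j=\kappa_j+\epsilon\int_0^Z\lambda'(q^0)[\Phi\,dW]+\epsilon^2\int_0^Z\lambda''(q^0)[q^1,\Phi\,dW]+\epsilon^2\int_0^Z\nu^\Phi(q^0)\,dz+\mathcal E, \tag{14}$$

*where $(\mathbb E|\mathcal E|^2)^{1/2}=o(\epsilon^2)$. With probability $1-o(\epsilon^2)$, we have $\|q-q^0\|_{H^2}<\delta$ on $[0,Z]$.*

*Proof:* See Appendix C. ∎

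**Theorem 4.** *For any $d\ge1$, any Schwartz input and any simple eigenvalue $\kappa_j$, in the weak-noise limit*

$$\mathbb E[\hat\kappa_j]=\kappa_j+\frac D2\int_0^Z\nu_j\big(q^0(z)\big)\,dz+o(D). \tag{15}$$

*For a fundamental soliton of any amplitude, $\nu_1=d+\frac13$, and hence*

$$\mathbb E[\hat\kappa_1]=A+\left(d+\tfrac13\right)\sigma_N^2+o(\sigma_N^2).$$

*Proof:* The stochastic integrals in (14) have zero mean. Lemma 2 and dominated convergence then give (15). For the soliton we scale to $A=1$ and use (8). The residue of $(\kappa^2-1)^{-2}$ at $\kappa=1$ is $-1/4$, and $\int\operatorname{sech}^4t\,dt=4/3$. Hence $\nu_1=d+1-2/3$. ∎

The term $d+1$ in (13) is the value of $n$ used in [1]. The residue is the correction to that value, and for multi-solitons it has a simple form.

**Corollary 5.** *Let $q$ be a Schwartz pulse with $b\equiv0$ and $K\ge1$ eigenvalues, all simple. Then*

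$$\nu_j=d+1+4\sum_{l\ne j}\frac{\int g_jg_l\,dt}{\kappa_j-\kappa_l}-4\sum_{l=1}^K\frac{\int g_j\bar g_l\,dt}{\kappa_j+\bar\kappa_l}. \tag{16}$$

*The average drift is real and satisfies*

$$d-1<\frac1K\sum_{j=1}^K\nu_j<d+1. \tag{17}$$

*Proof:* For $\kappa=\imath k$, the matrix in (5) is skew-Hermitian, so $\psi^\dagger$ is a solution of (5) of unit length. Since $b=0$, we have $\phi=a\psi^\dagger$. Therefore $g(t,\imath k)=|\psi_0|^2-1\in[-1,0]$.

By Schwarz reflection, $g(t,\cdot)$ extends meromorphically to the plane. It vanishes at infinity, so

$$g(t,\kappa)=\sum_l\left[\frac{g_l(t)}{\kappa-\kappa_l}-\frac{\bar g_l(t)}{\kappa+\bar\kappa_l}\right]. \tag{18}$$

Substitution into (13) gives (16). Integrating $g^2$ around the right half-plane gives

$$\sum_j\nu_j=K(d+1)-\frac1\pi\iint g(t,\imath k)^2\,dk\,dt.$$

From (18) and $\int g_l\,dt=1$, we obtain $\int|g(t,\imath k)|\,dt=\sum_l2\operatorname{Re}\kappa_l/|\imath k-\kappa_l|^2$. Thus $\iint|g|=2\pi K$. The continuous function $|g|$ lies strictly between $0$ and $1$ on a nonempty open set. Hence $0<\iint g^2<2\pi K$, which proves (17). ∎

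Counting parameters therefore overestimates the total drift of every such multi-soliton. The first sum in (16) resembles the interaction in Dyson's Brownian motion [19]. The second couples each eigenvalue to the mirror images $-\bar\kappa_l$, as in Movassagh's attraction of conjugate eigenvalues of real matrices [20]. The correction $-2/3$ is the attraction of a soliton to its own image.

**Example 1.** For $d=1$, the pulse $2\operatorname{sech}t$ has $\kappa_1=3$ and $\kappa_2=1$. Here $g_1=\frac34\operatorname{sech}^4t$ and $g_2=2\operatorname{sech}^2t-\frac94\operatorname{sech}^4t$. The integrals of $g_1^2$, $g_1g_2$ and $g_2^2$ are $18/35$, $2/35$ and $38/105$. At the launch point, (16) gives $\nu_1=12/7$ and $\nu_2=116/105$.

We now turn to the shape of the soliton channel law. Let $\mathcal H$ be the Hessian of $\mathcal A$ at $s$, which is a bounded symmetric operator on $L^2$. We work in the rotating frame $u=e^{-\imath z/2}q$, where $s$ is stationary and the noise has the same law. Let $U(z)$ be the flow linearised about $s$, a strongly continuous group on $L^2$.

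**Lemma 6.** *We have $\nabla\mathcal A(s)=s$ and*

$$m(z)\triangleq\langle\mathcal Hs,U(z)s\rangle=2-\frac\pi2\int\operatorname{sech}^2\frac{\pi k}2\,\cos\frac{(1+k^2)z}2\,dk. \tag{19}$$

*Proof:* See Appendix D. ∎

With $\operatorname{sinc}x=\sin(x)/x$, define

$$S(\zeta)\triangleq\frac1{\zeta^2}\int_0^\zeta(\zeta-z)\,m(z)\,dz=1-\frac\pi4\int\operatorname{sech}^2\frac{\pi k}2\,\operatorname{sinc}^2\frac{(1+k^2)\zeta}4\,dk. \tag{20}$$

The weight $\frac\pi4\operatorname{sech}^2\frac{\pi k}2$ is a probability density with second and fourth moments $1/3$ and $7/15$. Using $1-x^2/3\le\operatorname{sinc}^2x\le x^{-2}$, we find for every $\zeta>0$ that

$$0<S(\zeta)<1,\qquad 1-\frac{16}{\zeta^2}\le S(\zeta)\le\frac{2\zeta^2}{45}. \tag{21}$$

**Theorem 7.** *Let $s_A$ be transmitted, and let $G$ be a standard Gaussian variable. For every bounded $F$ with three bounded continuous derivatives, in the weak-noise limit*

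$$\mathbb EF\!\left(\frac{R-A}{\sigma_N\sqrt{2A}}\right)=\mathbb EF(G)+\frac{\sigma_N}{\sqrt{2A}}\left[\left(d+\frac13\right)\mathbb EF'(G)+\frac{S(A^2Z)}2\,\mathbb EF'''(G)\right]+o(\sigma_N). \tag{22}$$

*Consequently, for every fixed $n>0$, the total variation distance between the law of $R$ and (11) is eventually at least a positive constant times $\sigma_N$.*

*Proof:* Scale to $A=1$ and pass to the rotating frame. Put

$$u^1(z)=\int_0^zU(z-y)\,\Phi\,dW(y),\qquad \xi_0(z)=\int_0^z\langle s,\Phi\,dW\rangle,\qquad \xi_1=\int_0^Z\langle\mathcal Hu^1,\Phi\,dW\rangle,$$

and write $\xi_0=\xi_0(Z)$. By Lemmas 1–3 and 6, outside an event of probability $o(\epsilon)$,

$$\frac{R-1}\epsilon=\xi_0+\epsilon\left[\xi_1+\left(d+\tfrac13\right)Z\right]+o(\epsilon),$$

where the remainder is measured in root mean square. Since $\mathbb E\xi_1^2\le C\Lambda^2$ and $\epsilon\Lambda^2\to0$, Taylor's formula gives

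$$\mathbb EF\!\left(\frac{R-1}\epsilon\right)=\mathbb EF(\xi_0)+\epsilon\left(d+\tfrac13\right)Z\,\mathbb EF'(\xi_0)+\epsilon\,\mathbb E[F'(\xi_0)\xi_1]+o(\epsilon). \tag{23}$$

The variable $\xi_0$ is centred Gaussian with variance $v=Z\|\Phi^*s\|^2$. Both $s$ and its Fourier transform decay exponentially, so (4) gives $v=2Z+o(\epsilon)$.

The variable $\xi_1$ belongs to the second Wiener chaos, so $\mathbb E[\xi_1|\xi_0]=(\xi_0^2-v)\,\mathbb E[\xi_0^2\xi_1]/(2v^2)$. Two Gaussian integrations by parts yield

$$\mathbb E[F'(\xi_0)\xi_1]=\tfrac12\,\mathbb E[\xi_0^2\xi_1]\;\mathbb EF'''(\xi_0).$$

Now $\xi_0^2=v+2\int_0^Z\xi_0(z)\,d\xi_0(z)$ and $\mathbb E[\xi_0(z)u^1(z)]=\int_0^zU(y)Qs\,dy$. By the Itô isometry and $Qs\to s$,

$$\tfrac12\,\mathbb E[\xi_0^2\xi_1]=\int_0^Z\!\!\int_0^z\langle\mathcal HQs,U(y)Qs\rangle\,dy\,dz\to Z^2S(Z).$$

Applying (23) to $F(\cdot/\sqrt{2Z})$ proves (22).

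For the last claim, take $F(x)=\sin\theta x$. Expanding (12) shows that the law (11) satisfies (22) with $n$ in place of $d+\frac13$ and $1$ in place of $S$. The two expectations therefore differ by

$$\frac{\sigma_N}{\sqrt{2A}}\,e^{-\theta^2/2}\left[\left(d+\tfrac13-n\right)\theta+\frac{1-S(A^2Z)}2\,\theta^3\right]+o(\sigma_N).$$

Since $S<1$, the bracket is nonzero for some $\theta$. ∎

The factor $S$ is the ratio of the true skewness term to that of the chi-channel. It tends to $0$ for short fibres, where a shifted Gaussian law has the correct first-order term. It tends to $1$ for long fibres, where the correct first-order term is that of (11) with $n=d+1/3$.

**Example 2.** For the fibre simulated in [1, Appendix A], $Z=1$ corresponds to $500$ km. For $A=1.25$, (21) gives $S<0.11$. The chi-channel then overstates the leading skewness by a factor greater than nine.

The missing skewness has an exponentially large effect on rare events. For $0<r<A$, define

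$$E(r,Z)\triangleq-\liminf\sigma_N^2\log\mathbb P[R<r],$$

where the lower limit is taken along (4). The chi-channel predicts the value $(\sqrt A-\sqrt r)^2$. As in [13], we bound the exponent by choosing a particular realisation of the noise.

**Theorem 8.** *Let $s_A$ be transmitted. For every $Z>0$ there is $r_0\in(0,A)$ such that*

$$E(r,Z)<(\sqrt A-\sqrt r)^2,\qquad r_0<r<A. \tag{24}$$

*Moreover, for every $0<r<A$,*

$$\limsup_{Z\to0}E(r,Z)\le\frac{(A-r)^2}{4A}=\left(\frac{1+\sqrt{r/A}}2\right)^2(\sqrt A-\sqrt r)^2. \tag{25}$$

*Proof:* Scale to $A=1$. For $x>0$, let $u^x$ solve

$$u_z=\imath\left(\tfrac12u_{tt}-\tfrac12u+|u|^2u\right)-\frac xZ\,s,\qquad u(0)=s.$$

We first show that if $u^x$ exists in $H^2$ on $[0,Z]$, then

$$\mathcal A(u^x(Z))<r\quad\Longrightarrow\quad E(r,Z)\le x^2. \tag{26}$$

Let $\tilde{\mathbb P}$ be the measure under which the Wiener process in the rotating frame has drift $-xs/(\epsilon Z)$. By the Cameron–Martin formula and $\|s\|^2=2$, its relative entropy with respect to $\mathbb P$ is $x^2/\sigma_N^2$.

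We have $\Phi s\to s$ in $H^2$ and $\epsilon\Lambda\to0$. The Gronwall estimate of Appendix C therefore gives $u(Z)\to u^x(Z)$ in $\tilde{\mathbb P}$-probability. By continuity of $\mathcal A$, $\tilde{\mathbb P}[R<r]\to1$. The data-processing inequality gives

$$-\tilde{\mathbb P}[R<r]\,\log\mathbb P[R<r]\le x^2/\sigma_N^2+\log2,$$

and (26) follows.

For fixed $Z$ and small $x$, we have $u^x(z)=s-\frac xZ\int_0^zU(y)s\,dy+O(x^2)$ in $H^2$. Only the forcing changes $\mathcal A$, so by Lemma 6

$$\frac d{dz}\mathcal A(u^x)=-\frac xZ\,\langle\nabla\mathcal A(u^x),s\rangle=-\frac{2x}Z+\frac{x^2}{Z^2}\int_0^zm(y)\,dy+O(x^3).$$

Hence $\mathcal A(u^x(Z))=1-2x+S(Z)x^2+O(x^3)$, which is less than $(1-x)^2$ for small $x>0$. For $r$ close to $1$, the hypothesis of (26) thus holds at $x=1-\sqrt r$. By continuity it also holds at a smaller $x$, which proves (24).

Finally, fix $x$ with $(1-r)/2<x<1/2$. For small $Z$ the solution $u^x$ exists, and Duhamel's formula gives $u^x(Z)\to(1-x)s$ as $Z\to0$. By [18], $\mathcal A((1-x)s)=1-2x<r$. Applying (26) and letting $x\downarrow(1-r)/2$ proves (25). ∎

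As $r\to0$, the prefactor in (25) tends to $1/4$. For the erasure of a soliton on a short fibre, the exponent of the chi-channel is thus optimistic by at least $6$ dB.

The last theorem shows that the chi-channel becomes exact when radiation is removed along the link, although not with the usual number of degrees of freedom.

**Theorem 9.** *Fix any $A>0$ and $\sigma_N>0$. Let $M,B,T\to\infty$ with $(BT)^3/M\to0$. Then the output $A_M$ of (10) converges in distribution to the law (11) with $n=d+\frac13$.*

*If the input $A$ is random, positive, nonconstant and of finite mean, then*

$$\liminf I(A;A_M)\ge\mathcal I_{d+1/3}>\mathcal I_{d+1}, \tag{27}$$

*where $\mathcal I_n$ is the mutual information of (11) for that input.*

*Proof:* Let $\eta=\sigma_NM^{-1/2}\Phi w_1$ and $\Delta=\mathcal A(s_y+\eta)-y$. Since $\eta$ is Gaussian, $\mathbb E\|\eta\|^\ell\le C_\ell(BT/M)^{\ell/2}$. This is $o(1/M)$ for every $\ell\ge3$.

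By Lemmas 1 and 6 and scaling,

$$\Delta=\langle s_y,\eta\rangle+\tfrac12\operatorname{Re}\lambda''(s_y)[\eta,\eta]+O(\|\eta\|^3),$$

uniformly for $y$ in compact subsets of $(0,\infty)$. This holds also for large $\eta$, because $\mathcal A(q)\le C\|q\|^2$. Scaling $s_y$ to $s$ replaces $(B,T)$ by $(B/y,yT)$, so the convergence in Lemma 2 is also locally uniform in $y$. Thus, locally uniformly,

$$M\,\mathbb E\Delta\to\left(d+\tfrac13\right)\sigma_N^2,\qquad M\,\mathbb E\Delta^2\to2y\sigma_N^2,\qquad M\,\mathbb E|\Delta|^3\to0.$$

These are the hypotheses of the diffusion approximation for Markov chains [21, Ch. 11], with limiting generator $\sigma_N^2[y\,\partial_y^2+(d+\frac13)\partial_y]$. The limiting diffusion is $\sigma_N^2/2$ times a squared Bessel process of dimension $2d+2/3>2$. It is unique in law and reaches neither $0$ nor $\infty$ [22, Ch. XI]. The localisation to compact subsets of $(0,\infty)$ can therefore be removed. Its transition density at time one is (11), which proves the first claim.

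The first inequality in (27) is the lower semicontinuity of mutual information under weak convergence.

For the second, let $R_1$ be the output of (11) with $n=d+1/3$. By (12), adding an independent gamma variable of shape $2/3$ and scale $\sigma_N^2$ produces the output $R_2$ with $n=d+1$. The same degradation argument gives $\mathcal I_{d+1}\le\mathcal I_{d+1/3}\le\mathcal I_1$. The last quantity is finite, because the channel with $n=1$ observes a function of a complex Gaussian channel output.

If $\mathcal I_{d+1}=\mathcal I_{d+1/3}$, the posterior laws of $A$ given $R_1$ and given $R_2$ coincide almost surely. The pair $(R_1,R_2)$ has a positive density on $0<r_1<r_2$, so this posterior is constant. Then $A$ and $R_1$ are independent, which contradicts $\mathbb E[R_1|A]=A+(d+\frac13)\sigma_N^2$. ∎

In particular, the rates that [1] computes with $n=2,3$ for its four continuous input distributions are strictly exceeded on this link at every SNR.

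## V. Conclusions

In the weak-noise limit, the mean amplitude seen by an NFT receiver corresponds to $8/3$ degrees of freedom for the NSE and $14/3$ for the ME. The leading variance of the chi-channel is confirmed. Its skewness is approached only for long fibres, and its lower tail near the launch amplitude is too light at every finite length. With ideal repeaters, the fractional chi-channel is the limiting law at every SNR. The results of [1] for the abstract chi-channel are unaffected.

Our analysis concerns an isolated pulse and noise that widens slowly, as in (4). Theorem 8 bounds the tail exponent from one side only. We have not determined the law at finite SNR without repeaters, where the accumulated radiation is no longer a small perturbation.

## Appendix A: Proof of Lemma 1

Iterating the Volterra equation for $\phi$ gives the following series, which is used for $L^2$ potentials in [23]:

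$$a(\kappa;q)=1+\sum_{\ell\ge1}(-1)^\ell\int_{x_1<y_1<\dots<x_\ell<y_\ell}\;\prod_{i=1}^\ell q(y_i)^{\mathsf T}\bar q(x_i)\,e^{-\kappa(y_i-x_i)}\,dx\,dy.$$

Take absolute values and keep only the constraints $x_i<y_i$ and $y_1<\dots<y_\ell$. By symmetry and Young's inequality, the $\ell$th term is at most $(\|q\|^2/\operatorname{Re}\kappa)^\ell/\ell!$. Hence $|a-1|<1$ when $\operatorname{Re}\kappa>\|q\|^2/\log2$, which gives the bound on $\mathcal A$.

The same estimate applies when $q$ and $\bar q$ are treated as independent elements of $L^2$, so $a$ is entire in this pair. By Cauchy's estimates, each derivative of $a$ in $q$ is bounded on bounded sets, uniformly in $\operatorname{Re}\kappa\ge r>0$. Approximation by Schwartz pulses shows that $a\to1$ as $|\kappa|\to\infty$ in this half-plane. Hurwitz's theorem now gives the continuity of $\mathcal A$.

Along $q^0(z)$, neither $a$ nor $\|q^0\|$ changes. Rouché's theorem therefore gives a single $\delta$ for the whole trajectory, with $|a|$ bounded below on $\partial\mathcal D$. The formula

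$$\lambda(q)=\frac1{2\pi\imath}\oint_{\partial\mathcal D}\kappa\,\frac{\partial_\kappa a}{a}\,d\kappa$$

gives the smoothness and the derivative bounds.

For a soliton, take $\mathcal D\subset\{\operatorname{Re}\kappa>A/2\}$. By (8), $|a|$ is bounded below on $\{\operatorname{Re}\kappa\ge A/2\}\setminus\mathcal D$. This persists for small $\delta$, so $\mathcal A=\operatorname{Re}\lambda$.

## Appendix B: Proof of Lemma 2

Differentiating the equations for $\phi$ and $\psi$ in $\kappa$ gives

$$(\psi\,\partial_\kappa\phi)_t=\tfrac12\psi J\phi=-(\partial_\kappa\psi\,\phi)_t.$$

At $\kappa_j$, the product $\psi\,\partial_\kappa\phi$ vanishes at $-\infty$ and $\partial_\kappa\psi\,\phi$ vanishes at $+\infty$. Also $\psi\phi=0$, so $\psi J\phi=2\psi_0\phi_0$. Hence $\partial_\kappa a(\kappa_j)=\int\psi_0\phi_0\,dt$, which means that $\int g_j\,dt=1$.

Let $\Theta(t,t')$ be the transfer matrix of (5), with $\Theta(t,t)=I$. For smooth compactly supported $f$ and real $h$, Duhamel's formula gives $a(\kappa;q+hf)=a+ha_1+h^2a_2+O(h^3)$, where

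$$a_1=\int\psi V_f\phi\,dt,\qquad a_2=\iint_{t>t'}\psi(t)V_f(t)\,\Theta(t,t')\,V_f(t')\phi(t')\,dt\,dt'. \tag{28}$$

The argument principle and an integration by parts give

$$\lambda(q+hf)-\kappa_j=-\frac1{2\pi\imath}\oint_{\partial\mathcal D}\log\frac{a(\kappa;q+hf)}{a(\kappa;q)}\,d\kappa.$$

Comparing the coefficients of $h^2$, we obtain

$$\frac12\lambda''(q)[f,f]=\operatorname*{Res}_{\kappa=\kappa_j}\left[\frac{a_1^2}{2a^2}-\frac{a_2}a\right]. \tag{29}$$

We sum (29) over $f=f_i$. Because $\Phi$ is complex-linear,

$$\sum_if_{i,\alpha}(t)\,\bar f_{i,\beta}(t')=2\delta_{\alpha\beta}\,Q(t,t'),\qquad \sum_if_{i,\alpha}(t)\,f_{i,\beta}(t')=0.$$

The sum may be taken under the integrals, since $\sum_i|f_i|^2$ is bounded and compactly supported. The result is $\nu^\Phi=\iint Q\,\Xi\,dt\,dt'$, where $\Xi$ is continuous and symmetric, and for $t\ge t'$

$$\begin{aligned}\Xi(t,t')=\operatorname*{Res}_{\kappa=\kappa_j}\sum_{\alpha=1}^d\bigg[&\frac{\psi_0(t)\,\Theta_{\alpha\alpha}(t,t')\,\phi_0(t')+\psi_\alpha(t)\,\Theta_{00}(t,t')\,\phi_\alpha(t')}a\\&-\frac{(\psi_0\phi_\alpha)(t)\,(\psi_\alpha\phi_0)(t')+(\psi_\alpha\phi_0)(t)\,(\psi_0\phi_\alpha)(t')}{a^2}\bigg].\end{aligned} \tag{30}$$

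We have $\psi_0\phi_0/a=1+g$ and $\sum_{\alpha\ge1}\psi_\alpha\phi_\alpha/a=-g$. On the diagonal, therefore,

$$\Xi(t,t)=\operatorname*{Res}_{\kappa=\kappa_j}\big[d(1+g)-g+2g(1+g)\big]=(d+1)\,g_j(t)+2\operatorname*{Res}_{\kappa=\kappa_j}g^2.$$

Its integral is $\nu_j$.

It remains to pass to the limit. Since $V_q$ is skew-Hermitian, $|\Theta(t,t')|\le e^{|t-t'|\operatorname{Re}\kappa/2}$, and consequently $|\psi(t)||\phi(t)|\le1$. By Cauchy's estimate, the $\kappa$-derivatives of the products $\psi_\alpha\phi_\beta$ at $\kappa_j$ are bounded in $t$.

Put $\omega=\operatorname{Re}\kappa_j$. The first fraction in (30) has at most a simple pole, and its residue is bounded by $Ce^{-\omega(|t|+|t'|-|t-t'|)/2}$. The second has at most a double pole. Each term of its residue contains an undifferentiated product of eigenfunctions, so that residue is bounded by $C(e^{-\omega|t|}+e^{-\omega|t'|})$. For $B\ge1$, it follows that

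$$|\Xi(t,t-x/B)|\le C\min\{1,e^{-\omega(|t|-|x|)}\}. \tag{31}$$

By (3),

$$\nu^\Phi=\iint c(x)\,\chi\!\left(\frac tT\right)\chi\!\left(\frac{t-x/B}T\right)\Xi\!\left(t,t-\frac xB\right)dt\,dx.$$

The bound (31) is integrable against $|c(x)|\,dt\,dx$, so dominated convergence proves (13). The constant in (31) is uniform along $q^0(z)$, which proves the last claim.

## Appendix C: Proof of Lemma 3

Let $\tau$ be the first $z$ at which $\|q-q^0\|_{H^2}=\delta$, and let

$$w_*=\sup_{z\le Z}\left\|\int_0^ze^{\imath(z-y)\partial_t^2/2}\,\Phi\,dW(y)\right\|_{H^2}.$$

The free group is unitary on $H^2$, so $w_*$ is the maximal norm of a martingale. The Burkholder–Davis–Gundy inequality gives $\mathbb Ew_*^\ell\le C_\ell\Lambda^\ell$ for all $\ell$.

The nonlinearity is a smooth map of $H^2$ with derivatives bounded on bounded sets. Gronwall's inequality gives $\|q^1\|_{H^2}\le Cw_*$ on $[0,Z]$, and for $z\le\min(\tau,Z)$,

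$$\|q-q^0\|_{H^2}\le C\epsilon w_*,\qquad \|q-q^0-\epsilon q^1\|_{H^2}\le C\epsilon^2w_*^2. \tag{32}$$

In particular, $\mathbb P[\tau\le Z]\le C(\epsilon\Lambda)^{12}=o(\epsilon^2)$.

Conservation of $a$ implies that $\lambda'(q)[\imath(\frac12q_{tt}+|q|^2q)]=0$ for Schwartz $q$ in the neighbourhood of Lemma 1. By density and continuity, this holds for all $H^2$ pulses there. Up to $\tau$, the solution is a strong solution in $L^2$, and Itô's formula [15] gives

$$d\lambda(q)=\epsilon\,\lambda'(q)[\Phi\,dW]+\epsilon^2\nu^\Phi(q)\,dz.$$

By (32) and the bounds on the derivatives of $\lambda$,

$$\big\|\lambda'(q)-\lambda'(q^0)-\epsilon\lambda''(q^0)[q^1,\cdot\,]\big\|\le C\epsilon^2w_*^2,\qquad |\nu^\Phi(q)-\nu^\Phi(q^0)|\le C\Lambda^2\epsilon w_*.$$

The Itô isometry and $\|\Phi\|\le1$ now give (14), stopped at $\tau$, with a root-mean-square error of at most $C\epsilon^3\Lambda^3$.

Since $\epsilon\Lambda\le1$ eventually, $\hat\kappa_j$ and all the explicit terms in (14) have bounded fourth moments, with or without stopping. Removing the stopping therefore adds at most $C\,\mathbb P[\tau\le Z]^{1/4}\le C\epsilon^3\Lambda^3$. By (4), this is $o(\epsilon^2)$.

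## Appendix D: Proof of Lemma 6

Let $f$ be a Schwartz function and $h$ a small real number. By (28) and $|\psi||\phi|\le1$, we have $|a(\kappa;s+hf)-a(\kappa;s)|\le|h|\,\|f\|_{L^1}$ on the closed right half-plane. By Rouché's theorem, $s+hf$ has exactly one eigenvalue, and $a$ has no zeros on the imaginary axis.

Put $\beta_f(k)=\partial_hb(k;s+hf)|_{h=0}$, which is real-linear in $f$. After the substitution $v=e^{\imath ktJ/2}\tilde v$, the transfer matrices of (5) are unitary and their $t$-derivatives are bounded by $|q|$. Duhamel's formula expresses $\partial_hb$ through integrals of $fe^{-\imath kt}$ and $\bar fe^{\imath kt}$ against products of their entries. One integration by parts gives $|\partial_hb|\le C/(1+|k|)$. Since $b(k;s)=0$, it follows that $|b(k;s+hf)|\le C|h|/(1+|k|)$.

Dominated convergence in (6) now gives

$$\mathcal A(s+hf)=1+h\langle s,f\rangle+\frac{h^2}2\left[\|f\|^2-\frac1{2\pi}\int|\beta_f|^2dk\right]+o(h^2).$$

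Thus $\nabla\mathcal A(s)=s$. By polarisation, for Schwartz $f$ and $f'$,

$$\langle\mathcal Hf,f'\rangle=\langle f,f'\rangle-\frac1{2\pi}\operatorname{Re}\int\beta_f^\dagger\,\beta_{f'}\,dk. \tag{33}$$

Let $u_\mu(z)$ be the noiseless solution in the rotating frame with initial value $\mu s$. Then $U(z)s=\partial_\mu u_\mu(z)|_{\mu=1}$ is a Schwartz function. We have

$$\|u_\mu(z)\|^2=2\mu^2,\qquad b(k;u_\mu(z))=e^{\imath(1+k^2)z/2}\,b(k;\mu s).$$

Differentiating at $\mu=1$ gives $\langle s,U(z)s\rangle=2$ and $\beta_{U(z)s}=e^{\imath(1+k^2)z/2}\beta_s$. By (9), $|\beta_s(k)|=\pi\operatorname{sech}(\pi k/2)$. Substituting these into (33) proves (19).

## References

[1] N. A. Shevchenko, S. A. Derevyanko, J. E. Prilepsky, A. Alvarado, P. Bayvel, and S. K. Turitsyn, "Capacity lower bounds of the noncentral chi-channel with applications to soliton amplitude modulation," arXiv:1609.02318.

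[2] S. A. Derevyanko, S. K. Turitsyn, and D. A. Yakushev, "Non-Gaussian statistics of an optical soliton in the presence of amplified spontaneous emission," *Opt. Lett.*, vol. 28, pp. 2097–2099, 2003.

[3] S. A. Derevyanko, S. K. Turitsyn, and D. A. Yakushev, "Fokker–Planck equation approach to the description of soliton statistics in optical fiber transmission systems," *J. Opt. Soc. Am. B*, vol. 22, pp. 743–752, 2005.

[4] S. A. Derevyanko, J. E. Prilepsky, and D. A. Yakushev, "Statistics of a noise-driven Manakov soliton," *J. Phys. A*, vol. 39, 2006.

[5] M. I. Yousefi and F. R. Kschischang, "Information transmission using the nonlinear Fourier transform, Part III: Spectrum modulation," *IEEE Trans. Inf. Theory*, vol. 60, pp. 4346–4369, 2014.

[6] L. Prati and L. Barletti, "Some results on discrete eigenvalues for the stochastic nonlinear Schrödinger equation in fiber optics," *Commun. Appl. Ind. Math.*, vol. 9, pp. 87–103, 2018.

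[7] F. J. García-Gómez and V. Aref, "Statistics of the nonlinear discrete spectrum of a noisy pulse," arXiv:1901.11419.

[8] K.-P. Ho, "Non-Gaussian statistics of the soliton timing jitter due to amplifier noise," arXiv:physics/0304109.

[9] Q. Zhang and T. H. Chan, "Noise models in the nonlinear spectral domain for optical fibre communications," arXiv:1702.06226.

[10] G. E. Falkovich, I. Kolokolov, V. Lebedev, and S. K. Turitsyn, "Statistics of soliton-bearing systems with additive noise," *Phys. Rev. E*, vol. 63, 025601, 2001.

[11] D. J. Kaup, "Second-order perturbations for solitons in optical fibers," *Phys. Rev. A*, vol. 44, p. 4582, 1991.

[12] H. A. Haus, W. S. Wong, and F. I. Khatri, "Continuum generation by perturbation of soliton," *J. Opt. Soc. Am. B*, vol. 14, p. 304, 1997.

[13] A. Debussche and E. Gautier, "Small noise asymptotic of the timing jitter in soliton transmission," arXiv:math/0609434.

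[14] J. Holmer and K. Z. Zhang, "A closed speed–position SDE for KdV solitons under multiplicative noise," arXiv:2611.37818.

[15] G. Da Prato and J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, 2nd ed. Cambridge Univ. Press, 2014.

[16] M. J. Ablowitz, B. Prinari, and A. D. Trubatch, *Discrete and Continuous Nonlinear Schrödinger Systems*. Cambridge Univ. Press, 2004.

[17] L. D. Faddeev and L. A. Takhtajan, *Hamiltonian Methods in the Theory of Solitons*. Springer, 1987.

[18] J. Satsuma and N. Yajima, "Initial value problems of one-dimensional self-modulation of nonlinear waves in dispersive media," *Prog. Theor. Phys. Suppl.*, vol. 55, pp. 284–306, 1974.

[19] F. J. Dyson, "A Brownian-motion model for the eigenvalues of a random matrix," *J. Math. Phys.*, vol. 3, pp. 1191–1198, 1962.

[20] R. Movassagh, "Eigenvalue attraction," *J. Stat. Phys.*, vol. 162, 2016.

[21] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*. Springer, 1979.

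[22] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[23] H. Koch and D. Tataru, "Conserved energies for the cubic nonlinear Schrödinger equation in one dimension," *Duke Math. J.*, vol. 167, 2018.
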